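# Crossing Rollouts for Worst-Case Tracking Bounds in Conformal Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a contraction tube calibrated by conformal prediction is valid for all references, rather than for most references drawn from the calibration distribution. We assume that the residual is a fixed continuous function of $d\ge2$ features, and that it is observed along continuous-time rollouts that sweep the feature region with a known density bound. We certify trajectories that stay in this region and keep moving, with bounded turning, in two of the features. No regularity constant is needed in those two features. For $d=2$, the worst-case tracking error is bounded by an exponentially weighted average of the population conformal radii over miscoverage levels. For general $d$, suppose the residual has a known bound and a known $\beta$-Hölder constant in the other $d-2$ features. Then $N$ independent rollouts certify all such trajectories at once, over any horizon, with high confidence. The radius is a constant multiple (one if $\beta\le1$) of the conformal radius given by the largest score, plus $O(N^{-\min\{1,\beta/(d-2)\}})$. This rate is minimax optimal among adaptive experiments with rollouts of bounded length. Allowing a third feature without regularity, or references that stand still, makes nontrivial certification impossible in general.

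## I. Introduction

A motion planner is free to choose the reference on which its model is worst, so a tracking guarantee is most useful when it covers every reference the planner might return. Control contraction metrics give such robust tubes when the uncertainty has a known bound [2], [3]. Wei, Ornik, and Tsukamoto [1] replace that bound by a conformal quantile of the largest residual along a rollout. Their probabilistically robust control invariant (PRCI) tube can be much smaller, but it covers only a random trajectory that is exchangeable with the calibration data. We ask how far this tube is from being robust.

Related conformal certificates [4], [5] also concern a random test trajectory, and policy changes have been handled by repeated calibration [6]. Conversions into worst-case statements usually rely on Lipschitz continuity in every variable; see the survey [7]. A violation set of probability $\alpha$ in dimension $d$ contains no ball of radius much larger than $\alpha^{1/d}$. This gives margins of order $N^{-1/d}$ in scenario optimization [8], and it underlies the global certificates learned from trajectories in [9]. For uniform bounds from point samples, the exponent cannot be improved [10]. Chou, Ozay, and Berenson [11] obtain contraction tubes around arbitrary references by extending the observed residuals with a Lipschitz constant.

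A tube, however, depends only on integrals of the residual along curves, and the score of [1] inspects entire curves. Two earlier ideas are relevant here. Liu, Liberzon, and Zharnitsky [12] show, under Lipschitz bounds, that a moving trajectory passes quickly through a small set on which a Lyapunov inequality fails. Mobile sampling [13] measures data by path length instead of by point count. We combine these viewpoints with the principle behind the Buffon and Crofton formulas [14]: random planar curves meet a given curve with positive probability. At a crossing, the calibration and deployed trajectories share two coordinates exactly, so nothing has to be interpolated in them.

This paper turns that observation into three results. The first two assume that the rollouts sweep the region and that the deployed trajectory advances (Definitions 1 and 2).

1. With two features, a weighted average of the population PRCI radii bounds the error of every advancing trajectory. Neither a bound on the residual nor a modulus of continuity is needed (Theorem 1).
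2. With $d$ features, a known bound on the residual, and known smoothness in $d-2$ features, one calibration certifies all advancing trajectories and all contraction metrics (Theorem 2). In the Lipschitz case with $d\ge3$, the PRCI radius from the largest score grows by only $O(N^{-1/(d-2)})$.
3. This rate is optimal. With the same rollouts, methods that bound a Lipschitz residual uniformly, or that cover every Lipschitz function consistent with the data, cannot beat $N^{-1/(d-1)}$ (Theorem 3).

We also show how to enforce sweeping when the unknown dynamics deflect the rollouts, and we verify it in analytical examples.

### Notation

We write $\|\cdot\|$ for the Euclidean norm, $|E|$ for Lebesgue measure, and $a_+=\max(a,0)$. Each unit vector $\nu\in\mathbb R^2$ comes with a chosen orthogonal unit vector $\nu^\perp$. For $z\in\mathbb R^2$ we set $z_\parallel=\nu^\top z$ and $z_\perp=(\nu^\perp)^\top z$. Random paths and intervals are assumed jointly measurable.

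## II. Preliminaries and Problem Formulation

### A. Contraction Theory

The system and controller of [1] are
$$
\dot x=f(x)+B(x)u+\zeta(x,u),\qquad u=\bar u+k(x,\bar x)-B(x)^\dagger\hat\zeta(x,u_-).\tag{1}
$$
Here $(\bar x,\bar u)$ solves the nominal dynamics, $\hat\zeta$ is a predictor fixed before calibration, and $u_-$ is the delayed input. The metric $M\preceq\overline mI$ and the rate $\lambda>0$ satisfy the contraction conditions of [1, Lemma 1]. The feedback $k$ is the input of least norm that makes the nominal Riemannian energy decay at rate at least $2\lambda$. Define the residual and the Riemannian tracking error by
$$
R(t)=\zeta(x,u)-BB^\dagger\hat\zeta(x,u_-),\qquad D(t)=d_{\rm RM}(x(t),\bar x(t)).
$$
As in [1], we consider closed-loop solutions along which $D$ is locally Lipschitz.

**Lemma 1.** *Every such solution satisfies*
$$
D(t)\le D(0)e^{-\lambda t}+\sqrt{\overline m}\int_0^te^{-\lambda(t-\sigma)}\|R(\sigma)\|\,d\sigma.\tag{2}
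$$

*Proof.* See the proof of [1, Theorem 1], which follows [3]. ∎

### B. Conformal Prediction

For a finite random score $S\ge0$, let
$$
\pi(s)=\Pr[S>s],\qquad Q(\alpha)=\inf\{s\ge0:\pi(s)\le\alpha\}.
$$
The score in [1] is $\sup_{t\in[0,T]}\|R(t)\|$. The PRCI radius is $\sqrt{\overline m}\,\hat s/\lambda$, where $\hat s$ is an order statistic of the calibration scores. Its population version at miscoverage level $\alpha$ is
$$
r(\alpha)=\sqrt{\overline m}\,Q(\alpha)/\lambda .
$$

**Lemma 2** ([15]). *Let $\hat s$ be the $j$-th smallest of $N$ independent copies of $S$. If $\Pr[\mathrm{Bin}(N,\bar\alpha)\le N-j]\le\delta$, then $\pi(\hat s)\le\bar\alpha$ with probability at least $1-\delta$. For $j=N$ one may take $\bar\alpha=\min\{1,\ln(1/\delta)/N\}$.*

*Proof.* If $\pi(\hat s)>\bar\alpha$, then $\hat s<Q(\bar\alpha)$, so at most $N-j$ scores reach $Q(\bar\alpha)$. Each score reaches it with probability at least $\bar\alpha$. ∎

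### C. Problem Formulation

Let $y=h(x,u,u_-)\in\mathbb R^d$ be known features that determine the size of the residual:
$$
\|R(t)\|=g(y(t)),\qquad g=\|\mathcal R\|,\tag{3}
$$
where $\mathcal R:\mathbb R^d\to\mathbb R^n$ is continuous and unknown. For a steady force field, for example, $y$ is the position.

Put $p=d-2$ and split $y=(z,w)\in\mathbb R^2\times\mathbb R^p$. The operating region is $Z\times W$, with $Z$ open and $W=[0,1]^p$. If $p=0$, then $W$ is a point of measure one. A calibration rollout gives a random path $y^{\rm c}=(z^{\rm c},w^{\rm c})$ on $[0,T]$, with $z^{\rm c}$ Lipschitz, and the score
$$
S=\sup_{\sigma\in[0,T]}g(y^{\rm c}(\sigma)).
$$
For closed-loop rollouts this is the score of [1].

**Problem.** Using these scores,

1. bound $D(t)$ simultaneously for a class of trajectories that carries no probability distribution, so that the reference and the metric may be chosen after calibration, and
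2. determine how much any such bound must add to the PRCI radius.

## III. Calibration Design and Uncertainty Quantification

### A. A Crossing Inequality

Fix a set $\mathcal N$ of unit vectors in $\mathbb R^2$, the admissible headings.

**Definition 1 (Advancing path).** Let $v,\tau>0$ and $a\ge0$. Consider a measurable path $y=(z,w)$ that lies in $Z\times W$ at almost every time, with $z$ locally Lipschitz. It is *$(v,a,\tau)$-advancing* if every time interval $I$ of length at most $\tau$ admits a $\nu\in\mathcal N$ such that
$$
\dot z_\parallel\ge v,\qquad|\dot z_\perp|\le a\,\dot z_\parallel\qquad\text{a.e. on }I.\tag{4}
$$
We call such an interval a *window*.

The heading may change from one window to the next, so loops and infinite horizons are allowed. The component $w$ may be discontinuous.

**Definition 2 (Sweeping rollouts).** Let $\kappa>0$ and $b\ge0$. The rollouts are *$(\kappa,b)$-sweeping* if each $\nu\in\mathcal N$ admits a random, possibly empty, interval $I^{\rm c}\subseteq[0,T]$ such that
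$$
\dot z^{\rm c}_\perp>0,\qquad|\dot z^{\rm c}_\parallel|\le b\,\dot z^{\rm c}_\perp\qquad\text{a.e. on }I^{\rm c},\tag{5}
$$
and, for every Borel function $\phi\ge0$,
$$
\mathbb E\int_{I^{\rm c}}\phi(y^{\rm c}(\sigma))\,\dot z^{\rm c}_\perp(\sigma)\,d\sigma\ \ge\ \kappa\int_{Z\times W}\phi(y)\,dy.\tag{6}
$$

The simplest example has $Z=(0,1)^2$ and $\mathcal N=\{(1,0)\}$. The *transects*
$$
y^{\rm c}(\sigma)=(U_1,\sigma,U_3,\dots,U_d),\qquad\sigma\in[0,1],\tag{7}
$$
with independent $U_i$ uniform on $[0,1]$, are $(1,0)$-sweeping.

Whenever both definitions are used, we assume $ab<1$ and define the *crossing rate*
$$
c=(1-ab)\,\kappa v .
$$

**Lemma 3.** *Let the rollouts be sweeping, and put $\mu_s(z)=|\{w\in W:g(z,w)>s\}|$. For every advancing path, every window $I$, and every $s\ge0$,*
$$
c\int_I\mu_s(z(t))\,dt\le\pi(s).\tag{8}
$$

*Proof.* Take the heading $\nu$ of $I$ and fix a realization of the rollout. Define
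$$
\Phi(\sigma,t)=z^{\rm c}(\sigma)-z(t)\quad\text{on }I^{\rm c}\times I.
$$

This map is injective. Indeed, suppose $z^{\rm c}(\sigma)-z^{\rm c}(\sigma')=z(t)-z(t')=:\Delta$. Integrating (4) and (5) gives $|\Delta_\perp|\le a|\Delta_\parallel|$ and $|\Delta_\parallel|\le b|\Delta_\perp|$, so $\Delta=0$. Since $z_\parallel$ and $z^{\rm c}_\perp$ are strictly increasing, $t=t'$ and $\sigma=\sigma'$.

Almost everywhere, the Jacobian of $\Phi$ has absolute value
$$
|\dot z^{\rm c}_\perp\dot z_\parallel-\dot z^{\rm c}_\parallel\dot z_\perp|\ge(1-ab)\,v\,\dot z^{\rm c}_\perp .
$$
Let $\mathbb B_\epsilon$ be the open disc of radius $\epsilon$ about the origin. The area formula for injective locally Lipschitz maps gives
$$
(1-ab)v\int_I\!\int_{I^{\rm c}}\mathbf 1\{\Phi(\sigma,t)\in\mathbb B_\epsilon\}\,\mathbf 1\{g(y^{\rm c}(\sigma))>s\}\,\dot z^{\rm c}_\perp\,d\sigma\,dt\le|\mathbb B_\epsilon|\,\mathbf 1\{S>s\},
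$$
because the second indicator vanishes identically unless $S>s$. Take expectations and apply (6) for each $t$ to obtain
$$
c\int_I\frac1{|\mathbb B_\epsilon|}\int_{Z\cap(z(t)+\mathbb B_\epsilon)}\mu_s(z')\,dz'\,dt\le\pi(s).
$$

The set $\{g>s\}$ is open, so $\mu_s$ is lower semicontinuous by Fatou's lemma. As $Z$ is open, the inner average has lower limit at least $\mu_s(z(t))$ as $\epsilon\to0$, for almost every $t$. A second use of Fatou's lemma gives (8). ∎

Inequality (8) is a deterministic statement about all advancing paths. It therefore applies to paths selected from the calibration data, or with full knowledge of $\zeta$.

### B. Sweeping under Unknown Dynamics

The uncertainty deflects the rollouts and might steer them around the places where it is large. A bound on the divergence excludes this.

**Lemma 4.** *Suppose that on $[0,\sigma_0]\subseteq[0,T]$ the rollout solves $\dot X=F(X)$, where $X=(z,w,\eta)$ and $F$ is locally Lipschitz. Fix a heading $\nu$ and a Borel set $\mathcal H$ of values of $\eta$ with $|\mathcal H|>0$. Let $\mathcal O$ be the open $\varrho$-neighborhood of $\mathcal K=Z\times W\times\mathcal H$. Assume that on $\mathcal O$:*

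1. *$X(0)$ has density at least $\pi_0>0$;*
2. *$\|F\|\le\bar F$ with $\bar F\sigma_0<\varrho$, and $\operatorname{div}F\le\Lambda$ a.e., with $\Lambda\ge0$;*
3. *the $z$-component of $F$ satisfies $F_\perp\ge v_0>0$ and $|F_\parallel|\le bF_\perp$.*

*Then (5) and (6) hold for this heading with $\kappa=\pi_0v_0\sigma_0e^{-\Lambda\sigma_0}|\mathcal H|$. If $\eta$ is absent, read $|\mathcal H|=1$.*

*Proof.* Let $I^{\rm c}=[0,\sigma_0]$ if the solution stays in $\mathcal O$ throughout that interval, and let $I^{\rm c}$ be empty otherwise. Then (5) holds.

By the speed bound, a solution that lies in $\mathcal K$ at some time $\sigma\in[0,\sigma_0]$ exists and stays in $\mathcal O$ on all of $[0,\sigma_0]$. Let $\varphi$ be the flow of $F$. Liouville's formula gives $|\varphi_{-\sigma}(E)|\ge e^{-\Lambda\sigma_0}|E|$ for Borel sets $E\subseteq\mathcal K$. Hence
$$
\Pr[X(\sigma)\in E]\ge\pi_0e^{-\Lambda\sigma_0}|E|.
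$$
The left side of (6) is therefore at least
$$
v_0\int_0^{\sigma_0}\mathbb E\big[\phi(y^{\rm c}(\sigma))\mathbf 1\{X(\sigma)\in\mathcal K\}\big]d\sigma\ge\kappa\int_{Z\times W}\phi .\qquad∎
$$

A position-dependent force contributes nothing to the divergence in phase space, however rapidly it varies. Section V uses this fact.

## IV. Worst-Case Conformal Contraction

We establish sharpness on the test system
$$
\dot y=u_y\in\mathbb R^d,\qquad\dot\chi=u_\chi+g(y)\in\mathbb R,\tag{9}
$$
with $g\ge0$ smooth, $M=I$, and $\hat\zeta=0$. Its feedback is $k=-\lambda(x-\bar x)$. If $x(0)=\bar x(0)$, then $y=\bar y$ and
$$
D(t)=\int_0^te^{-\lambda(t-\sigma)}g(\bar y(\sigma))\,d\sigma.\tag{10}
$$
In particular, the transects (7) are closed-loop rollouts of (9) for every $g$.

### A. Exponential Boundedness with Two Features

**Theorem 1.** *Let $d=2$ and let the rollouts be sweeping. Every closed-loop trajectory of (1) with an advancing feature path satisfies*
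$$
D(t)\le D(0)e^{-\lambda t}+C_t\int_0^\tau\lambda e^{-\lambda\sigma}\,r(c\sigma)\,d\sigma,\tag{11}
$$
*where $C_t=1$ for $t\le\tau$ and $C_t=(1-e^{-\lambda\tau})^{-1}$ otherwise.*

*Conversely, let $v\tau\le1$ and let $Q_0:\mathbb R\to[0,\infty)$ be smooth and nonincreasing. There is an instance of (9), calibrated by (7), for which $Q=Q_0$ on $(0,1)$ and an advancing trajectory attains equality in (11) at $t=\tau$.*

*Proof.* For a window $[t_0,t_1]$, define
$$
E_s=\{\sigma\in[0,t_1-t_0]:g(y(t_1-\sigma))>s\}.
$$
Since $p=0$, Lemma 3 gives $|E_s|\le\min\{\tau,\pi(s)/c\}$. Among sets of a given measure, an initial interval maximizes the integral of $e^{-\lambda\sigma}$. Thus
$$
\begin{aligned}
\int_{t_0}^{t_1}e^{-\lambda(t_1-t)}g(y(t))\,dt
&=\int_0^\infty\!\int_{E_s}e^{-\lambda\sigma}\,d\sigma\,ds\\
&\le\int_0^\tau e^{-\lambda\sigma}\,|\{s\ge0:\pi(s)>c\sigma\}|\,d\sigma\\
&=\int_0^\tau e^{-\lambda\sigma}Q(c\sigma)\,d\sigma .
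\end{aligned}
$$
Split $[0,t]$ into windows ending at $t,\ t-\tau,\ t-2\tau,\dots$. Their contributions to (2) carry the factors $1,e^{-\lambda\tau},e^{-2\lambda\tau},\dots$, which proves (11).

For the converse, take $g(z)=Q_0(1-z_1)$. Then $S=Q_0(1-U_1)$, so $Q=Q_0$ on $(0,1)$. The reference $\bar y(t)=(1-v(\tau-t),\tfrac12)$ is $(v,0,\tau)$-advancing on $[0,\tau]$, and $c=v$. By (10),
$$
D(\tau)=\int_0^\tau e^{-\lambda\sigma}Q_0(v\sigma)\,d\sigma .\qquad∎
$$

For $t>\tau$, the last term of (11) is a weighted average of PRCI radii, that is, a spectral risk measure [16]. Since $x/(1-e^{-x})\le1+x$, it is at most
$$
(1+\lambda\tau)\frac{\sqrt{\overline m}}{\lambda}\,\mathrm{CVaR}_{c\tau}(S),\qquad\mathrm{CVaR}_\alpha(S)=\frac1\alpha\int_0^\alpha Q(\alpha')\,d\alpha'.
$$
Up to the factor $1+\lambda\tau$, replacing the quantile in the PRCI radius by a conditional value-at-risk thus removes the probability from the guarantee. The level $c\tau$ is set by the speed of the trajectory and the density of the rollouts.

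### B. Finite Samples in Any Dimension

**Definition 3 (Residual class).** Let $p\ge1$, let $G,L,\beta>0$, and put $q=\lceil\beta\rceil-1$. We write $\mathcal R\in\mathcal F(G,L,\beta)$ if $\|\mathcal R\|\le G$ on $Z\times W$ and the following holds. For each $z\in Z$ and each axis-parallel cube $\mathcal C\subseteq W$ of side $\rho$, some polynomial map $P$ of degree at most $q$ satisfies
$$
\|\mathcal R(z,w)-P(w)\|\le L\rho^\beta\quad\text{for all }w\in\mathcal C.
$$
Set $K=(8p)^q$ and $\gamma=\min\{1,\beta/p\}$. For $p=0$, require only the bound $G$, and set $L=0$ and $K=\gamma=1$.

By Taylor's theorem, $\beta$-Hölder smoothness in $w$ implies the polynomial condition. Nothing beyond continuity relates different values of $z$. Note that $K=1$ when $\beta\le1$.

We use the Brudnyi–Ganzburg inequality [17]. For a convex body $\mathcal C\subset\mathbb R^p$, a subset $E$ of positive measure, and a real polynomial $P$ of degree at most $q$, it states that
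$$
\sup_{\mathcal C}|P|\le(4p|\mathcal C|/|E|)^q\sup_E|P|.\tag{12}
$$
It extends to polynomial maps by taking inner products with unit vectors.

**Theorem 2.** *Let the $N$ rollouts be independent, identically distributed, and sweeping, and let $\mathcal R\in\mathcal F(G,L,\beta)$. With $\hat s$, $\bar\alpha$, and $\delta$ as in Lemma 2, put*
$$
\theta=\frac{2\bar\alpha}{c\tau},\qquad
\hat r=\frac{K\sqrt{\overline m}\,\hat s}{\lambda},\qquad
\varepsilon=\sqrt{\overline m}\Big(\tau+\frac1\lambda\Big)\big[(K+1)L\theta^\gamma+G\theta\big].
$$
*With probability at least $1-\delta$ over the calibration data,*
$$
D(t)\le(D(0)-\hat r)e^{-\lambda t}+\hat r+\varepsilon\tag{13}
$$
*holds simultaneously for all admissible $(M,\lambda)$, all $(v,a,\tau)$ with $ab<1$, all closed-loop trajectories with a $(v,a,\tau)$-advancing feature path, and all times.*

*Proof.* Work on the event $\pi(\hat s)\le\bar\alpha$, which involves only the scores. We show that every window satisfies
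$$
\frac1\tau\int_I\big(g(y(t))-K\hat s\big)_+\,dt\le(K+1)L\theta^\gamma+G\theta.\tag{14}
$$
If $p=0$, the integrand is at most $G\mu_{\hat s}(z(t))$, and Lemma 3 gives (14).

Let $p\ge1$ and $L'=(K+1)L$. We claim that for $(z,w)\in Z\times W$ and $0<\rho\le1$,
$$
g(z,w)>K\hat s+L'\rho^\beta\quad\Longrightarrow\quad\mu_{\hat s}(z)\ge\rho^p/2.\tag{15}
$$
Choose a cube $\mathcal C\subseteq W$ of side $\rho$ containing $w$, with its polynomial $P$. If $\mu_{\hat s}(z)<\rho^p/2$, then $g(z,\cdot)\le\hat s$ on at least half of $\mathcal C$. On that set, $\|P\|\le\hat s+L\rho^\beta$. By (12), $\|P(w)\|\le K(\hat s+L\rho^\beta)$, and so $g(z,w)\le K\hat s+L'\rho^\beta$. This proves (15).

Now define
$$
\rho(t)=\min\Big\{1,\ \big[(g(y(t))-K\hat s)_+/L'\big]^{1/\beta}\Big\}.
$$
Letting $\rho\uparrow\rho(t)$ in (15) gives $\mu_{\hat s}(z(t))\ge\rho(t)^p/2$. Lemma 3 then yields
$$
\frac1\tau\int_I\rho(t)^p\,dt\le\theta .
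$$
It follows that $\tau^{-1}\int_I\rho(t)^\beta dt\le\theta^\gamma$. For $\beta\ge p$ this holds because $\rho(t)\le1$, and for $\beta<p$ it is Hölder's inequality. Considering the cases $\rho(t)<1$ and $\rho(t)=1$ separately gives
$$
(g(y(t))-K\hat s)_+\le L'\rho(t)^\beta+G\rho(t)^p,
$$
and (14) follows.

Finally, insert $g\le K\hat s+(g-K\hat s)_+$ in (2). The first term contributes $\hat r(1-e^{-\lambda t})$. Sum the second over windows as in Theorem 1, using (14) and $\tau/(1-e^{-\lambda\tau})\le\tau+1/\lambda$. It contributes at most $\varepsilon$. ∎

Three features of (13) deserve mention.

1. For $\beta\le1$, it is the bound of [1, Theorem 1] with the single additional term $\varepsilon$.
2. For $j=N$, we have $\varepsilon=O((\ln(1/\delta)/N)^\gamma)$. This is $O(1/N)$ with two features, and also with three features when the residual is Lipschitz in the third.
3. The prior bound $G$ may be crude, because it is multiplied by $\bar\alpha$.

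**Remark 1.** Suppose the scores are computed from time samples and underestimate $S$ by at most a known $\epsilon_0$. Lemma 2 applied to the sampled scores gives $\pi(\hat s+\epsilon_0)\le\bar\alpha$ with the same confidence. Theorem 2 then holds with $\hat s+\epsilon_0$ in place of $\hat s$. Regularity in $z$ thus affects the required sensor rate, but not the required number of rollouts.

### C. Robust Motion Planning

Theorem 2 places a condition on the true trajectory. When the kinematics of $z$ are known, the planner can enforce it through the reference. Let $\Omega_r(\bar x)$ be the closed Riemannian ball of radius $r$ about $\bar x$.

**Corollary 1.** *In Theorem 2, suppose that $y=h(x)$ and $\dot z=\mathcal V(x)$, with $\mathcal V$ known and continuous. Let $r>\hat r+\varepsilon$. Call a reference admissible if every window $I$ has a heading $\nu\in\mathcal N$ such that*
$$
h(\xi)\in Z\times W,\qquad\mathcal V_\parallel(\xi)\ge v,\qquad|\mathcal V_\perp(\xi)|\le a\mathcal V_\parallel(\xi)
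$$
*for all $t\in I$ and $\xi\in\Omega_r(\bar x(t))$. With probability at least $1-\delta$, every closed-loop solution with an admissible reference and $D(0)\le\hat r$ satisfies $D(t)\le\hat r+\varepsilon$ throughout its interval of definition.*

*Proof.* Work on the event of Theorem 2. Suppose $D$ first reaches $r$ at time $t_1$. The feature path is advancing on $[0,t_1]$, so (13) gives $D(t_1)\le\hat r+\varepsilon<r$, a contradiction. The path is therefore advancing throughout, and (13) applies at all times. ∎

State constraints tightened by $\Omega_r$ are consequently satisfied by all admissible plans at once. Under these hypotheses, the second calibration proposed in [1] after constraint tightening is unnecessary. The metric may also be optimized with $\hat s$ held fixed, even though this changes the closed loop.

### D. Fundamental Limits

Consider (9) with $Z=(0,1)^2$. The test references are $\bar y(t)=(t,\xi)$, where $t\in[0,1]$ and $\xi\in(0,1)^{d-1}$. Let $r^*(g)$ be the supremum of $D(1)$ over them, with $D(0)=0$. All classes below are restricted to smooth $g$ with $0\le g\le G$. The bound available without data is then
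$$
r_G=G(1-e^{-\lambda})/\lambda .
$$

A *certifier* makes $N$ rollouts whose feature paths have length at most $\ell\ge1$, and returns a number $r_{\rm out}$. It may choose initial states and inputs adaptively, using a random seed. It learns about $g$ only along its paths. Precisely, for a fixed seed, any $g$ that vanishes near the paths generated under $g=0$ produces the same run. The certifier is *valid* on a class if $\Pr_g[r_{\rm out}\ge r^*(g)]\ge1-\delta$ for every $g$ in that class.

The test references are $(1,0,1)$-advancing. Theorem 2, with the transects (7) and $j=N$, therefore gives a valid certifier on $\mathcal F(G,L,\beta)$. It returns $O(N^{-\gamma})$ when $g=0$, in which case the PRCI radius is zero.

**Theorem 3.** *Let $\delta<1/2$. The probabilities below refer to a run with $g=0$, and $c_0>0$ does not depend on $N$ or on the certifier.*

*(i) A certifier valid on $\mathcal F(G,L,\beta)$ has $r_{\rm out}\ge c_0N^{-\gamma}$ with probability at least $1/2-\delta$.*

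*(ii) We have $r_{\rm out}\ge r_G$ with probability at least $1-\delta$ in each of the following cases:*

- *(a) $d\ge3$, and the certifier is valid for all $g$ that depend only on the first three features;*
- *(b) it is valid on $\mathcal F(G,L,\beta)$ when constant references in $(0,1)^d$ are added to the test family;*
- *(c) it is valid on $\mathcal F(G,L,\beta)$, and its only observations are values of $g$ at a bounded number of points.*

*(iii) Fix $L_0>0$ and consider the functions that are $L_0$-Lipschitz in all $d$ features. A certifier that is valid on this class with constant references included has $r_{\rm out}\ge c_0N^{-1/(d-1)}$ with probability at least $1/2-\delta$. A certifier that is correct on this class for every seed obeys this lower bound for every seed, even without constant references.*

*Proof.* We use the classical method of hiding a bump; see [18].

Select $i\ge2$ of the features, and divide their unit cube into $J^i$ open cells of side $1/J$. A path of length at most $\ell$ splits into at most $(\ell+1)J$ pieces of length at most $1/J$. The projection of each piece meets at most $2^i$ cells. With $C_\ell=2^d(\ell+1)$, a run therefore meets at most $C_\ell NJ$ cells. Under $g=0$, some fixed cell is met with probability at most $C_\ell N/J^{i-1}$.

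Let $0\le\psi\le1$ be smooth, compactly supported in $(-\frac12,\frac12)^i$, and equal to one on $[-\frac14,\frac14]^i$. Let $g$ be $H\psi$, rescaled to that cell and constant in the unselected features. The runs under $g$ and under $0$ coincide unless the latter meets the cell. If $g$ belongs to the class, validity gives
$$
\Pr\nolimits_0[r_{\rm out}\ge r^*(g)]\ge1-\delta-C_\ell N/J^{i-1}.\tag{16}
$$

*(i)* First select $(z_1,z_2)$, and take $J=\lceil2C_\ell N\rceil$ and $H=G$. This $g$ is constant in $w$, so it belongs to the class. By (10), a reference through the center of the cell gives $r^*(g)\ge Ge^{-\lambda}/(2J)$. Together with (16), this settles the case $\gamma=1$.

If $\gamma<1$, select $(z_2,w)$, so that $i-1=p$. Take $J=\lceil(2C_\ell N)^{1/p}\rceil$ and $H=\min\{G,c_\psi LJ^{-\beta}\}$. The derivatives of $\psi$ of order $q$ are globally $(\beta-q)$-Hölder. The Taylor error of $g$ on a cube of side $\rho$ is therefore at most a constant times $H(J\rho)^\beta$, and $g$ belongs to the class for a small constant $c_\psi>0$. One test reference sees $g=H$ at all times, so $r^*(g)=H(1-e^{-\lambda})/\lambda$. Now apply (16).

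*(ii)* Take $H=G$ in all three cases. For (a), select $(z_2,w_1)$. For (b), select $(z_1,z_2)$ and use a constant reference at the center of the cell. In both cases $r^*(g)=r_G$, and we let $J\to\infty$ in (16).

For (c), select $z_2$ alone. If at most $n_0$ points are observed, some cell is met with probability at most $n_0/J$. Again $r^*(g)=r_G$, and the same comparison of runs applies as $J\to\infty$.

*(iii)* Select all $d$ features. Take $J=\lceil(2C_\ell N)^{1/(d-1)}\rceil$ and $H=\min\{G,c_\psi L_0/J\}$, with $c_\psi$ small enough that $g$ is $L_0$-Lipschitz. A constant reference at the center of the cell gives $D(1)=H(1-e^{-\lambda})/\lambda$, and (16) proves the first claim.

For the second claim, fix a seed. The run under $g=0$ misses at least half of the cells. Place a bump in every missed cell. The supports are disjoint, so the sum belongs to the class, and it leaves the run unchanged. Some row of cells parallel to the first axis contains at least $J/2$ bumps. The reference along the center of that row gives $r^*\ge e^{-\lambda}H/4$. ∎

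A uniform bound on the residual covers constant references. An envelope of all Lipschitz functions consistent with the data is correct for every seed. Part (iii) therefore shows that, for $d\ge3$, neither approach can reach the Lipschitz rate of Theorem 2.

## V. Analytical Examples

### A. Vehicle in an Unknown Force Field

Consider $\ddot y=u+\zeta_0(y)$ in $\mathbb R^d$, with a predictor $\hat\zeta_0(y)$ and bounded $Z$. Write the nominal system as $\dot x=Ax+Bu$, where $x=(y,\dot y)$. The residual is $\mathcal R=B(\zeta_0-\hat\zeta_0)$. We assume that it is bounded by $G$ and locally Lipschitz, with an unknown and arbitrarily large constant.

For a constant contraction metric and $\tilde x=x-\bar x$, the feedback of [1] is
$$
k(\tilde x)=-\big(\tilde x^\top M(A+\lambda I)\tilde x\big)_+\frac{B^\top M\tilde x}{\|B^\top M\tilde x\|^2},
$$
with $k=0$ where $B^\top M\tilde x=0$. By the strict contraction condition, $k$ vanishes near every nonzero point of that subspace. It is thus locally Lipschitz away from the origin. Being homogeneous of degree one, it is globally Lipschitz.

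Calibrate in closed loop on straight references, so that $\bar u=0$. Then $X=(y,\dot y,\tilde x)$ obeys
$$
\ddot y=k(\tilde x)+B^\top\mathcal R(y),\qquad\dot{\tilde x}=A\tilde x+Bk(\tilde x)+\mathcal R(y).
$$
The divergence of this vector field is $\operatorname{div}_{\tilde x}(Bk)\le d\operatorname{Lip}(k)$. No derivative of the residual appears.

Let $\mathcal N$ be the whole unit circle. For each heading, take $\varrho=1/8$ and
$$
\mathcal H=\{\|\dot y-(\nu^\perp,0)\|\le1/8,\ \|\tilde x\|\le1\}.
$$
Draw $X(0)$ uniformly from a ball containing all the resulting sets $\mathcal O$. This randomizes the initial tracking error as well as the reference. On $\mathcal O$ we have $F_\perp\ge3/4$ and $|F_\parallel|\le1/4$. For small $\sigma_0$, Lemma 4 shows that the rollouts are $(\kappa,1/3)$-sweeping, and $\kappa$ depends on the residual only through $G$.

Now consider any trajectory in $Z\times W$ with $\|\dot z\|\ge V>0$ and $\|\ddot z\|\le a_{\max}$. On a window of length $V/a_{\max}$, its heading stays within $1/2$ radian of the heading at the midpoint. It is therefore $(V/2,1,V/a_{\max})$-advancing, with $c=\kappa V/3$.

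In the plane, Theorem 2 with $j=N$ certifies all these trajectories with $\varepsilon=O(1/N)$, and no Lipschitz constant of the force enters. In three dimensions, the same rate holds given a Lipschitz constant in altitude alone.

### B. Uncertainty in All States and Inputs

Let $y=(x,u)$, up to an affine rescaling, and assume that $\mathcal R=\zeta-BB^\dagger\hat\zeta$ is continuous. In place of (3), we have
$$
\|R\|\le g(y)+\|\hat\zeta(x,u)-\hat\zeta(x,u_-)\|.
$$
The last term involves only the known predictor. By (2), it adds $\sqrt{\overline m}$ times its discounted integral to the right side of (13).

Choose $z=(x_1,u_1)$, a bounded $Z$, and $\mathcal N=\{(1,0)\}$. Calibrate in open loop with a ramp $\dot u_1=v_0$ and the other inputs constant. Draw $(x(0),u(0))$ uniformly from a bounded $\varrho$-neighborhood of the operating region. If $\zeta$ is smooth and upper bounds on $\|\zeta\|$ and $\operatorname{div}_x\zeta$ are known there, Lemma 4 applies with $b=\sup|\dot x_1|/v_0$. A sufficiently fast ramp gives $ab<1$.

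For $\mathcal R\in\mathcal F(G,L,\beta)$, the resulting bound covers every trajectory in the region along which $\dot x_1\ge v$ and $u_1$ is $av$-Lipschitz in time. The exponent is $\gamma=\min\{1,\beta/(n+m-2)\}$, where $n$ and $m$ are the state and input dimensions.

## VI. Conclusion

When the rollouts sweep the operating region, the continuous-time score of conformal contraction controls every advancing trajectory, with no regularity constant in two features. With two features, the robust radius is a weighted average of the PRCI radii. With a bounded residual that is smooth in the remaining features, the optimal finite-sample addition has order $N^{-\min\{1,\beta/(d-2)\}}$. These results concern a time-invariant residual observed without noise. We have not shown that the factor $K$ is necessary for $\beta>1$, and the sweeping constant of Lemma 4 uses only a short initial part of each rollout. Both points, and the extension to noisy observations, remain open.
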